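\documentclass[oneside,english]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,left=2.0cm,right=2.0cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calD}{\mathcal D}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}
\newcommand{\calN}{\mathcal N}
\newcommand{\calR}{\mathcal R}
\newcommand{\calS}{\mathcal S}
\newcommand{\calU}{\mathcal U}
\newcommand{\calW}{\mathcal W}
\newcommand{\calX}{\mathcal X}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\frakA}{\mathfrak A}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}

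\title{A short small-gain proof of stability for optimization-based control by interconnection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of a stability theorem of Preuster, Gernandt and Schaller. It concerns a nonlinear plant driven by the primal--dual gradient flow of an optimal control problem with linear dynamics, a smooth strongly convex cost and box constraints on the control. If the exact receding-horizon feedback admits a suitable Lyapunov function, then the interconnection is locally asymptotically stable whenever the flow is fast enough. We write the flow as a damped linear system in feedback with a Lipschitz map, with loop gain less than one. This gain solves the optimality system and bounds the tracking error directly from the variation-of-constants formula. No duality theory, composite Lyapunov function or time regularity of the optimizer state is needed. If the Lyapunov conditions hold globally with a radially unbounded function, we obtain global asymptotic stability, without the original hypothesis that the plant is globally Lipschitz.
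\end{abstract}

\maketitle

\section{Introduction}

Model predictive control (MPC) steers a constrained plant by solving an optimal control problem (OCP) from the measured state and applying the beginning of the optimal control. When there is no time to solve the OCP, one can let an optimization algorithm run alongside the plant and feed back its current iterate. Plant and algorithm then form a single dynamical system, whose stability needs a proof of its own.

Preuster, Gernandt and Schaller \cite{PGS}, building on \cite{GS}, gave such a proof for a port-Hamiltonian plant coupled to the primal--dual gradient flow of a continuous-time, control-constrained OCP. The closed loop is
\begin{equation}\label{eq:loop}
 \dot x_p=f_p(x_p)+B\sigma(w),\qquad \varepsilon\dot w=\calS(w)-\iota x_p .
\end{equation}
Here $x_p\in\R^n$ is the plant state, and the optimizer state $w$ lies in a function space. The equation $\calS(w)=\iota x_p$ is the optimality system of the OCP, and $\sigma$ reads off a saturated control value. Their main result \cite[Thm.~5.4]{PGS} assumes Lyapunov conditions for the exact MPC feedback (Assumption~\ref{ass:lyap} below). It states that \eqref{eq:loop} is locally asymptotically stable for small $\varepsilon>0$. Stability is global if these conditions hold globally, the Lyapunov function is radially unbounded and $f_p$ is globally Lipschitz.

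The proof in \cite{PGS}, which is the only one we know of, has three parts. Fenchel duality and a perturbed dual problem are used to invert $\calS$. A hypocoercive functional with a small parameter gives exponential stability of the nonlinear flow for a frozen plant state. Finally, this functional is combined with the Lyapunov function of the plant. The Dini derivative of the combination is estimated along regular solutions, and the estimate is carried over to mild solutions by approximation. The later papers \cite{vdS,IvdS} study related flows; in particular, \cite{IvdS} proves convergence by LaSalle's principle for a fixed initial value and without control constraints.

Our proof rests on a splitting $\calS=\calL+\calN$, in which $\calN$ is $k$-Lipschitz and the linear operator $\calL$ generates a semigroup $\Phi$ with
\begin{equation}\label{eq:idea}
 k\int_0^\infty\|\Phi(t)\|\dd t<1 .
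\end{equation}
By \eqref{eq:idea}, the optimality system is a fixed-point equation for a contraction. For the same reason, the nonlinear term in the variation-of-constants formula can be absorbed. Since this formula defines mild solutions, we never differentiate $w$ or the moving optimum.

The tools we combine are known. Turning a passive loop into a contractive one by a shift is the classical loop transformation, see \cite{Zames}. Finite-dimensional primal--dual flows are treated as stable linear systems with static nonlinear feedback in \cite{DKJ,DJ}, by means of integral quadratic constraints. The closest antecedent of our closed-loop argument is due to Nicotra, Liao-McPherson and Kolmanovsky \cite{NLK}. For a linear plant and a finite-dimensional optimizer, they show that the gain from the plant velocity to the tracking error is of order $\varepsilon$ and apply a small-gain theorem. Related tracking bounds are derived from contraction theory in \cite{DCGRB,CBD}.

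\smallskip
\noindent\textbf{Contributions and outline.}
We prove \cite[Thm.~5.4]{PGS} in full, using no result of \cite{PGS} and only the standard facts listed in Section~\ref{sec:prelim}. First, Section~\ref{sec:ocp} establishes \eqref{eq:idea} from two energy identities for a linear equation and solves the OCP. Second, Section~\ref{sec:open} derives a tracking estimate. Third, Section~\ref{sec:closed} inserts this estimate into the Lyapunov inequality of the plant. There we also show that the global Lipschitz hypothesis on $f_p$ can be dropped, and Section~\ref{sec:example} gives a plant for which this matters. We do not aim at a sharp threshold for $\varepsilon$, see Remark~\ref{rem:threshold}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and convex analysis}
All Hilbert spaces are real, and products carry the Hilbert product norm. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$-norm over the time interval $[0,T]$ under consideration. A function on $[0,\delta)$ is of class $\calK$ if it is continuous, strictly increasing and zero at zero. It is of class $\calK_\infty$ if, moreover, $\delta=\infty$ and it is unbounded. We use two facts from \cite[Thm.~3.16, Prop.~4.16 and Thm.~18.15]{BC}.
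\begin{itemize}
\item[(F1)] Let $P_F$ be the projection onto a nonempty closed convex set $F$. Then $u=P_F(a)$ if and only if $u\in F$ and $\langle u-a,v-u\rangle\ge0$ for all $v\in F$. Moreover, $\|P_F(a)-P_F(b)\|^2\le\langle P_F(a)-P_F(b),a-b\rangle$.
\item[(F2)] If $\varphi$ is Fr\'echet differentiable and $0\le\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle\le k\|x-y\|^2$ for all $x,y$, then $\nabla\varphi$ is $k$-Lipschitz.
\end{itemize}

\subsection{Mild solutions}
Let $\frakA$ generate a $C_0$-semigroup $\Psi$ on a Hilbert space. This is the case if $\frakA$ is a skew-adjoint operator plus a bounded one \cite[Sects.~1.4 and 3.1]{Pazy}. For continuous $f$, a \emph{mild solution} of $\dot z=\frakA z+f(t,z)$ is a continuous function with
\[
 z(t)=\Psi(t)z(0)+\int_0^t\Psi(t-s)f(s,z(s))\dd s .
\]
\begin{itemize}
\item[(F3)] If $f=f(z)$ is Lipschitz on bounded sets, then each initial value has a unique maximal mild solution on an interval $[0,t_{\max})$. If this solution is bounded, then $t_{\max}=\infty$ \cite[Ch.~6, Thm.~1.4]{Pazy}.
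\item[(F4)] For a bounded linear operator $K$, replacing $(\frakA,f)$ by $(\frakA-K,f+K)$ does not change the mild solutions. Indeed, by \cite{Ball}, a continuous $z$ is a mild solution if and only if, for each $v\in D(\frakA^*)$, the function $\langle z,v\rangle$ is absolutely continuous with derivative $\langle z,\frakA^*v\rangle+\langle f(t,z),v\rangle$. The replacement leaves this condition unchanged.
\end{itemize}

\section{A contractive splitting in constrained optimal control}\label{sec:ocp}

We first recall the setting of \cite{PGS}. Fix $t_f,\alpha>0$, matrices $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$, and bounds $\underline u,\overline u\in\R^m$ with $\underline u_i<0<\overline u_i$ for all $i$. Put
\[
 \calX\coloneqq L^2([0,t_f],\R^n),\quad \calU\coloneqq L^2([0,t_f],\R^m),\quad \calZ\coloneqq\calX\times\R^n,\quad \calW\coloneqq\calX\times\calZ .
\]
We write elements of $\calW$ as $w=(x,p)$ with $p=(\lambda,\lambda_0)$, and set $\iota\xi\coloneqq(0,(0,\xi))$ for $\xi\in\R^n$. Let $F\subset\calU$ consist of the controls with values in the box $[\underline u,\overline u]$. Then $P_F$ acts pointwise as the Euclidean projection $\Pi$ onto this box. Define
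\[
 \calA x\coloneqq(x'-Ax,\,x(0)),\quad D(\calA)\coloneqq H^1([0,t_f],\R^n)\subset\calX,\qquad \calB u\coloneqq(Bu,0).
\]
The OCP with initial value $\xi\in\R^n$ is
\begin{equation}\label{eq:ocp}
 \min_{x\in D(\calA),\,u\in F}\ J(x)+\tfrac\alpha2\|u\|^2\quad\text{s.t.}\quad \calA x-\calB u=(0,\xi),
 \qquad\text{where } J(x)\coloneqq\int_0^{t_f}\ell(x(\tau))\dd\tau .
\end{equation}
The following hypothesis of \cite{PGS} is in force throughout.

\begin{assumption}\label{ass:cost}
The function $\ell:\R^n\to[0,\infty)$ is continuous and convex with $\ell(0)=0$. The functional $J:\calX\to\R$ is Fr\'echet differentiable, and there are $0<\mu\le L$ with
\[
 \mu\|x-y\|^2\le\langle\nabla J(x)-\nabla J(y),x-y\rangle\le L\|x-y\|^2,\qquad x,y\in\calX .
\]
\end{assumption}

The densely defined operator $\calA$ has the bounded inverse $\calA^{-1}(f,\xi)(\tau)=\mathrm e^{\tau A}\xi+\int_0^\tau\mathrm e^{(\tau-s)A}f(s)\dd s$. Hence $\calA$ is closed, and $\calA^*$ has the inverse $\calA^{-*}=(\calA^{-1})^*$. Fubini's theorem gives
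\begin{equation}\label{eq:adjoint}
 \calA^{-*}g=(\lambda,\lambda(0)),\qquad \lambda(s)=\int_s^{t_f}\mathrm e^{(\tau-s)A^\top}g(\tau)\dd\tau .
\end{equation}
The maps in \eqref{eq:loop} are $\calS\coloneqq\calJ-\calR$ and $\sigma(w)\coloneqq\Pi(\tfrac1\alpha B^\top\lambda_0)$, where
\[
 \calJ(x,p)\coloneqq(-\calA^*p,\,\calA x),\qquad \calR(x,p)\coloneqq\bigl(\nabla J(x),\,\calB P_F(\tfrac1\alpha\calB^*p)\bigr).
\]
As $\calA$ is closed and densely defined, $\calJ$ is skew-adjoint on $D(\calJ)=D(\calA)\times D(\calA^*)$.

We now move the strong convexity of $J$ into the linear part and shift both parts by a multiple of the identity. With $k\coloneqq\max\{L,\|B\|^2/\alpha\}$ and $\calD(x,p)\coloneqq(\mu x,0)$, this gives
\[
 \calS=\calL+\calN,\qquad \calL\coloneqq\calJ-\calD-kI,\qquad \calN\coloneqq kI+\calD-\calR .
\]

\begin{lem}\label{lem:N}
The map $\calN:\calW\to\calW$ is $k$-Lipschitz, and $\calN(0)=0$.
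\end{lem}
\begin{proof}
We have $\calN(x,p)=(\nabla\varphi(x),\,kp-\calB P_F(\tfrac1\alpha\calB^*p))$ with $\varphi\coloneqq\frac{k+\mu}2\|\cdot\|^2-J$. The first component is $k$-Lipschitz in $x$ by Assumption~\ref{ass:cost} and (F2). For the second, let $v\coloneqq P_F(\tfrac1\alpha\calB^*p_1)-P_F(\tfrac1\alpha\calB^*p_2)$. By (F1), $\langle\calB v,p_1-p_2\rangle\ge\alpha\|v\|^2$, and so
\[
 \|k(p_1-p_2)-\calB v\|^2\le k^2\|p_1-p_2\|^2-(2k\alpha-\|B\|^2)\|v\|^2\le k^2\|p_1-p_2\|^2 .
\]
Finally, $\calN(0)=0$ because $0$ minimizes $J$ and $0\in F$.
\end{proof}

The shift by $kI$ alone would make the left-hand side of \eqref{eq:idea} equal to one. The strict inequality comes from the damping $\calD$.

\begin{lem}\label{lem:L}
Let $t_0\coloneqq(1+\mu\|\calA^{-1}\|)^2/\mu$. The semigroup $\Phi$ generated by $\calL$ satisfies
\[
 \|\Phi(t)\|\le h(t)\coloneqq\mathrm e^{-kt}\min\bigl\{1,\sqrt{t_0/t}\bigr\}\quad\text{for } t>0,
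 \qquad\text{and}\qquad \gamma\coloneqq k\int_0^\infty h(t)\dd t<1 .
\]
\end{lem}
\begin{proof}
For $v_0\in D(\calJ)$, the function $v(t)=(x(t),p(t))\coloneqq\mathrm e^{kt}\Phi(t)v_0$ is a classical solution of $\dot v=(\calJ-\calD)v$. The substitution $y\coloneqq x+\mu\calA^{-1}p\in D(\calA)$ moves the damping from the first equation to the second:
\[
 \begin{aligned}\dot x&=-\calA^*p-\mu x,\\ \dot p&=\calA x,\end{aligned}
 \qquad\qquad
 \begin{aligned}\dot y&=-\calA^*p,\\ \dot p&=\calA y-\mu p.\end{aligned}
\]
Therefore
\[
 \ddt\|(x,p)\|^2=-2\mu\|x\|^2,\qquad \ddt\|(y,p)\|^2=-2\mu\|p\|^2 .
\]
By the first identity, $\|v\|$ is nonincreasing. Adding the two identities and integrating, we obtain
\[
 2\mu t\|v(t)\|^2\le2\mu\int_0^t\|v(s)\|^2\dd s\le\|v_0\|^2+\|(y(0),p(0))\|^2\le2\mu t_0\|v_0\|^2 .
\]
Since $D(\calJ)$ is dense, $\|\Phi(t)\|\le h(t)$. We have $\gamma<1$ because $h(t)\le\mathrm e^{-kt}$, with strict inequality for $t>t_0$.
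\end{proof}

Substitutions of this kind are standard for damped wave equations \cite[Ch.~IV]{Temam}, and deducing decay from square integrability goes back to \cite{Datko}. The energy $\|(y,p)\|^2$ contains the same cross term $\langle x,\calA^{-1}p\rangle$ as the functional in \cite{PGS}. We apply it only to a linear equation, where it yields an identity and has no parameter to adjust.

\begin{thm}\label{thm:ocp}
For each $\xi\in\R^n$, the equation $\calS(w)=\iota\xi$ has a unique solution $w^\star(\xi)=(x^\star,p^\star)$. The map $w^\star$ is Lipschitz, with a constant we denote by $L_\star$, and $w^\star(0)=0$. The OCP \eqref{eq:ocp} has the unique optimal control $u^\star\coloneqq P_F(\frac1\alpha\calB^*p^\star)$. This control is continuous, and the MPC feedback $\kappa(\xi)\coloneqq u^\star(0)$ satisfies $\kappa=\sigma\circ w^\star$.
\end{thm}
\begin{proof}
As $\Phi$ decays exponentially, $\calL$ is invertible with $-\calL^{-1}v=\int_0^\infty\Phi(s)v\dd s$. Thus $\calS(w)=\iota\xi$ is equivalent to
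\begin{equation}\label{eq:fixed}
 w=\int_0^\infty\Phi(s)\bigl(\calN(w)-\iota\xi\bigr)\dd s .
\end{equation}
By Lemmas~\ref{lem:N} and~\ref{lem:L}, the right-hand side is $\gamma$-Lipschitz in $w$, is $(\gamma/k)$-Lipschitz in $\xi$, and vanishes at $(w,\xi)=(0,0)$. Banach's fixed-point theorem gives the claims on $w^\star$, with $L_\star=\gamma/(k(1-\gamma))$.

For $u\in\calU$ put $x_u\coloneqq\calA^{-1}(\calB u+(0,\xi))$ and $p_u\coloneqq-\calA^{-*}\nabla J(x_u)$. The cost $J(x_u)+\frac\alpha2\|u\|^2$ is convex in $u$ with gradient $\alpha u-\calB^*p_u$. By (F1), $u$ minimizes it over $F$ if and only if $u=P_F(\frac1\alpha\calB^*p_u)$. This condition implies $\calS(x_u,p_u)=\iota\xi$, hence $p_u=p^\star$ and $u=u^\star$. Conversely, $\calS(x^\star,p^\star)=\iota\xi$ says that $x^\star=x_{u^\star}$ and $p^\star=p_{u^\star}$, so $u^\star$ satisfies the condition. By \eqref{eq:adjoint}, $p^\star=(\lambda^\star,\lambda^\star(0))$ with $\lambda^\star$ continuous. Hence $u^\star=\Pi(\frac1\alpha B^\top\lambda^\star)$ is continuous and $u^\star(0)=\sigma(w^\star(\xi))$.
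\end{proof}

\section{Tracking by the open-loop primal--dual gradient dynamics}\label{sec:open}

We now let the initial value of the OCP move along a given curve and bound the distance from the optimizer state to the current optimum. Mild solutions refer to the generator $\calJ/\varepsilon$, as in \cite{PGS}.

\begin{thm}\label{thm:track}
There is a constant $C_0$, depending only on the data of the OCP, with the following property. Let $\varepsilon,T>0$ and $\xi\in C^1([0,T],\R^n)$, and let $w$ be a mild solution of $\varepsilon\dot w=\calS(w)-\iota\xi$ on $[0,T]$. Then the error $e\coloneqq w-w^\star(\xi)$ satisfies
\begin{equation}\label{eq:track}
 \|e\|_q\le C_0\bigl(\varepsilon^{1/q}\|e(0)\|+\varepsilon\|\dot\xi\|_q\bigr),\qquad q\in\{2,\infty\}.
\end{equation}
\end{thm}
\begin{proof}
After rescaling time, we may assume $\varepsilon=1$. For $t<0$ set $\xi(t)\coloneqq\xi(0)$ and $w(t)\coloneqq w^\star(\xi(0))$, so that $e(t)=0$. Let
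\[
 g\coloneqq\calN(w)-\iota\xi,\qquad g^\star\coloneqq\calN(w^\star(\xi))-\iota\xi .
\]
For $t\in[0,T]$, (F4) and \eqref{eq:fixed} give, respectively,
\[
 w(t)=\Phi(t)w(0)+\int_0^t\Phi(s)g(t-s)\dd s,\qquad w^\star(\xi(t))=\int_0^\infty\Phi(s)g^\star(t)\dd s .
\]
Since $g=g^\star(0)$ at negative times, we also have $\int_t^\infty\Phi(s)g(t-s)\dd s=\Phi(t)w^\star(\xi(0))$. These three identities combine to
\begin{equation}\label{eq:error}
 e(t)=\Phi(t)e(0)+\int_0^\infty\Phi(s)\bigl(g(t-s)-g^\star(t)\bigr)\dd s .
\end{equation}
Adding and subtracting $g^\star(t-s)$, we find
\[
 \|g(t-s)-g^\star(t)\|\le k\|e(t-s)\|+(1+kL_\star)\int_0^s|\dot\xi(t-\tau)|\dd\tau .
\]
As a function of $t\in[0,T]$, the right-hand side has $L^q$-norm at most $k\|e\|_q+(1+kL_\star)s\|\dot\xi\|_q$. We apply Minkowski's integral inequality to \eqref{eq:error} and use Lemma~\ref{lem:L} together with $\int_0^\infty s\,h(s)\dd s\le k^{-2}$. The result is
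\[
 \|e\|_q\le\|h\|_{L^q(0,\infty)}\|e(0)\|+\gamma\|e\|_q+(1+kL_\star)k^{-2}\|\dot\xi\|_q .
\]
The norm $\|e\|_q$ is finite because $e$ is continuous on $[0,T]$. As $\gamma<1$, the claim follows.
\end{proof}

\section{Closed loop: Stability of the suboptimal MPC controller}\label{sec:closed}

Consider a plant $\dot x_p=f_p(x_p)+Bu_p$ with $f_p:\R^n\to\R^n$ locally Lipschitz. This includes the port-Hamiltonian plants of \cite{PGS}, for which $f_p=(J_p-R_p)\circ\nabla H$ with locally Lipschitz maps $J_p$, $R_p$ and $\nabla H$. The exact MPC feedback produces the vector field $f_\kappa\coloneqq f_p+B\kappa$, which is locally Lipschitz by Theorem~\ref{thm:ocp}. The following conditions are those of \cite[Assumption~5.1]{PGS}.

\begin{assumption}\label{ass:lyap}
The origin is an equilibrium of $f_\kappa$. For some $\delta\in(0,\infty]$, there are a $C^1$-function $\vartheta$ on $\{|\xi|<\delta\}$ with $\vartheta(0)=0$, functions $r_1,r_p\in\calK$ on $[0,\delta)$ and constants $\underline c,\zeta_1>0$ such that, for $|\xi|<\delta$,
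\[
 \vartheta(\xi)\ge r_1(|\xi|),\qquad
 \nabla\vartheta(\xi)^\top f_\kappa(\xi)\le-r_p(|\xi|)\le-\underline c\,|\xi|^2,\qquad
 |B^\top\nabla\vartheta(\xi)|^2\le\zeta_1r_p(|\xi|).
\]
\end{assumption}

Mild solutions $z=(x_p,w)$ of \eqref{eq:loop} refer to the generator $\operatorname{diag}(0,\calJ/\varepsilon)$ on $\R^n\times\calW$.

\begin{thm}\label{thm:main}
Let $f_p$ be locally Lipschitz, and let Assumptions~\ref{ass:cost} and~\ref{ass:lyap} hold. Then there are $\varepsilon^\star,\delta'>0$ such that, for every $\varepsilon\in(0,\varepsilon^\star)$:
\begin{itemize}
\item[(i)] the origin is Lyapunov stable for \eqref{eq:loop};
\item[(ii)] every initial value $z_0\in\R^n\times\calW$ with $\|z_0\|<\delta'$ has a unique mild solution on $[0,\infty)$, which is bounded and converges to zero.
\end{itemize}
If Assumption~\ref{ass:lyap} holds with $\delta=\infty$ and $r_1\in\calK_\infty$, then $\varepsilon^\star$ can be chosen so that {\rm(ii)} holds for all $z_0$. The origin is then globally asymptotically stable.
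\end{thm}

\begin{proof}
By Lemma~\ref{lem:N}, $\calR$ is Lipschitz. Thus (F3) provides a unique maximal mild solution $z=(x_p,w)$ on $[0,t_{\max})$ for each $z_0=(x_p^0,w_0)$. The component $x_p$ is $C^1$, so Theorem~\ref{thm:track} applies with $\xi=x_p$. Put $e\coloneqq w-w^\star(x_p)$ and $d\coloneqq\sigma(w)-\kappa(x_p)$. By Theorem~\ref{thm:ocp},
\begin{equation}\label{eq:d}
 \dot x_p=f_\kappa(x_p)+Bd,\qquad |d|\le\tfrac1\alpha\|B\|\,\|e\|,\qquad \|z\|\le(1+L_\star)|x_p|+\|e\| .
\end{equation}
While $|x_p|<\delta$, Assumption~\ref{ass:lyap} and Young's inequality give
\begin{equation}\label{eq:plant}
 \ddt\vartheta(x_p)\le-r_p(|x_p|)+\sqrt{\zeta_1r_p(|x_p|)}\,|d|\le-\tfrac{\underline c}2|x_p|^2+\tfrac{\zeta_1}2|d|^2 .
\end{equation}
Fix a radius $r\in(0,\delta)$. The constants $C_1,C_2,C_3$ and $\varepsilon^\star$ below may depend on $r$, but not on $\varepsilon$, $T$ or $z_0$.

\smallskip
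\emph{Step 1: Small gain.} Suppose that $T<t_{\max}$ and $|x_p|\le r$ on $[0,T]$. Since $f_\kappa$ is locally Lipschitz with $f_\kappa(0)=0$, \eqref{eq:d} gives $|\dot x_p|\le C_1(|x_p|+\|e\|)$ on $[0,T]$. We insert this into \eqref{eq:track}. If $\varepsilon\le1$ and $2C_0C_1\varepsilon\le1$, then the term containing $\|e\|_q$ on the right can be absorbed, which leaves
\begin{equation}\label{eq:e}
 \|e\|_q\le C_2\bigl(\|e(0)\|+\varepsilon\|x_p\|_q\bigr),\qquad q\in\{2,\infty\}.
\end{equation}
Integrating \eqref{eq:plant} and using \eqref{eq:d} and \eqref{eq:e} with $q=2$, we get
\[
 \vartheta(x_p(T))+\tfrac{\underline c}2\|x_p\|_2^2\le\vartheta(x_p^0)+C_3\|e(0)\|^2+C_3\varepsilon^2\|x_p\|_2^2 .
\]
Choose $\varepsilon^\star\in(0,1]$ with $2C_0C_1\varepsilon^\star\le1$ and $4C_3(\varepsilon^\star)^2\le\underline c$, and let $\varepsilon<\varepsilon^\star$ from now on. Then
\begin{equation}\label{eq:x}
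 r_1(|x_p(T)|)+\tfrac{\underline c}4\|x_p\|_2^2\le E(z_0)\coloneqq\vartheta(x_p^0)+C_3\|w_0-w^\star(x_p^0)\|^2 .
\end{equation}

\emph{Step 2: Stability.} Since $E(z_0)\to0$ as $z_0\to0$, there is $\delta'\in(0,r)$ such that $\|z_0\|<\delta'$ implies $E(z_0)<r_1(r)$. For such $z_0$, \eqref{eq:x} rules out a first time $T$ with $|x_p(T)|=r$. Hence Step~1 applies to every $T<t_{\max}$, and on $[0,t_{\max})$ we have
\[
 |x_p|\le r_1^{-1}(E(z_0))<r,\qquad \|e\|\le C_2\bigl(\|e(0)\|+r_1^{-1}(E(z_0))\bigr).
\]
By \eqref{eq:d} and (F3), $z$ is bounded and $t_{\max}=\infty$. Both bounds tend to zero as $z_0\to0$, which proves (i).

\smallskip
\emph{Step 3: Convergence.} Let $z$ be any mild solution on $[0,\infty)$ with $|x_p|\le r$ throughout. By \eqref{eq:x}, \eqref{eq:e} and \eqref{eq:d}, the functions $x_p$, $e$ and $z$ are square integrable on $[0,\infty)$. Thus $z$ enters every neighborhood of the origin. Since the system is autonomous and the origin is stable, $z(t)\to0$. Together with Step~2, this proves (ii).

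\smallskip
\emph{Step 4: The global case.} Let $\delta=\infty$ and $r_1\in\calK_\infty$. Both $\sigma(w)$ and $\kappa(x_p)$ lie in the box, so $|d|\le|\overline u-\underline u|$. By \eqref{eq:plant}, there is $R>0$, independent of $\varepsilon$ and $z_0$, such that $\ddt\vartheta(x_p)\le-1$ whenever $|x_p|>R$. In particular, this holds whenever $\vartheta(x_p)$ exceeds $c\coloneqq\max_{|\xi|\le R}\vartheta(\xi)$. Hence, for every $z_0$,
\begin{equation}\label{eq:absorb}
 r_1(|x_p(t)|)\le\vartheta(x_p(t))\le\max\{c,\ \vartheta(x_p^0)-t\},\qquad 0\le t<t_{\max}.
\end{equation}
So $x_p$ is bounded, and then so is $\dot x_p=f_p(x_p)+B\sigma(w)$. By \eqref{eq:track} with $q=\infty$, the error $e$ is bounded too. Thus $z$ is bounded and $t_{\max}=\infty$. Now carry out Steps 1--3 with $r\coloneqq r_1^{-1}(c)$, which depends on neither $\varepsilon$ nor $z_0$. By \eqref{eq:absorb}, $|x_p(t)|\le r$ for $t\ge t_1\coloneqq\vartheta(x_p^0)$. Step~3, applied to $z(t_1+\cdot)$, gives $z(t)\to0$.
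\end{proof}

\begin{rem}\label{rem:threshold}
Like \cite[Thm.~5.4]{PGS}, Theorem~\ref{thm:main} asserts only that a threshold $\varepsilon^\star$ exists. A value can be extracted from either proof. Ours may be much smaller than the one computed in \cite{PGS}, because the crude bound in Lemma~\ref{lem:L} has $1-\gamma\le\mathrm e^{-kt_0}$.
\end{rem}

\section{An example}\label{sec:example}

We check that the global assertion covers plants that are not globally Lipschitz. The scalar system
\[
 \dot x_p=-x_p-x_p^3+u_p
\]
is port-Hamiltonian with $H(\xi)=\frac12\xi^2$, $J_p=0$ and $R_p(\xi)=\xi+\xi^3$. In the OCP take $A=-1$, $B=1$ and $\ell(\xi)=\frac12\xi^2$, with any $t_f,\alpha>0$ and $\underline u<0<\overline u$. We test $\calS(w^\star)=\iota\xi$ with $w^\star=w^\star(\xi)$. Skew-adjointness of $\calJ$ and (F1) give
\[
 \xi\lambda_0^\star=-\langle\calR(w^\star),w^\star\rangle\le-\|x^\star\|^2-\alpha\|u^\star\|^2\le0 .
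\]
Since $\Pi$ preserves signs, $\xi\kappa(\xi)\le0$, and therefore $\xi f_\kappa(\xi)\le-\xi^2$. Assumption~\ref{ass:lyap} thus holds with $\delta=\infty$, $\vartheta=H$, $r_1(s)=\frac12s^2$, $r_p(s)=s^2$ and $\underline c=\zeta_1=1$. By Theorem~\ref{thm:main}, the interconnection is globally asymptotically stable for all sufficiently small $\varepsilon$.

\section{Conclusion}

Under Assumption~\ref{ass:cost}, the primal--dual gradient flow of \eqref{eq:ocp} is a feedback loop with gain less than one. This yields both the Lipschitz dependence of the optimum on the plant state and a tracking estimate for all mild solutions. Under Assumption~\ref{ass:lyap}, one integration of the Lyapunov inequality of the plant then gives the stability theorem of \cite{PGS} for small $\varepsilon$. In the global case, the bounds on the input take the place of the global Lipschitz hypothesis.

\end{document}
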